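# Approximately Counting Uninterpreted Functions: Near-Models of Bounded Arity and Models of Existential Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of Skolem functions of a Boolean specification is a product over its inputs. Shaw, Juba and Meel used this to approximate its logarithm with a SAT oracle. They left open the counting of uninterpreted functions, where one constraint may relate several values of several functions. In that setting there is no product formula, and satisfiability is already NEXP-complete.

We show that a small tolerance removes this obstacle for a large class of formulas. Consider a universally quantified bit-vector formula whose variables have a common width, and whose function symbols have arity at most $r$ and take only variables as arguments. Let $\ell(\eta)$ be the logarithm of the number of interpretations that violate the formula on at most an $\eta$ fraction of its inputs, projected onto a chosen set of symbols that are not all constants. For every fixed $r$, we compute a number between $\ell(\eta)$ and $(1+\varepsilon)\ell(\eta+\varepsilon)$ in randomized polynomial time, with one call to an approximate propositional model counter. The word width, the output widths and the number of variables are part of the input.

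Under standard assumptions, none of the tolerance, the restriction on arguments and the bound on arity can be dropped. Without the tolerance, even an algorithm with a NEXP oracle would imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. For existential formulas, in contrast, none of these restrictions is needed, and one call approximates the count itself within a factor $1\pm\varepsilon$.

## 1 Introduction

Approximate model counting reduces to satisfiability [Sto83]. Shaw, Juba and Meel [SJM24] asked what happens when the objects being counted are functions. For a specification $\forall x\,F(x,f(x))$, their algorithm SkolemFC estimates the logarithm of the number of solutions $f$ with polynomially many SAT calls, although a single solution may have no short description.

The algorithm depends on the fact that $f$ can be chosen separately at every input. This fails as soon as a specification says that a function is monotone, that a relation is transitive, or that components reading different parts of the input must cooperate. These are ordinary uses of uninterpreted functions in SMT. Counting such functions is both a motivation and the concluding open problem of [SJM24].

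Two obstacles stand in the way. Universal formulas with two function applications are already NEXP-hard to satisfy, and counting their models exactly is #EXP-complete [FCJ+26]. Moreover, a table of a function has exponentially many bits, so the usual random XOR constraints cannot even be written down.

### 1.1 Technical Contribution

Our main result is an algorithm, UFCount, for universal formulas in which functions of fixed arity are applied to variables of a common width (Theorem 4.1). It counts *near-models*, meaning interpretations that may fail on a prescribed fraction of the inputs. This fraction is respected up to an additive $\varepsilon$, and the log-count is approximated up to a factor $1+\varepsilon$. Symbols may be projected away, and the guarantee stays relative to the log-count of the remaining symbols, even if the hidden ones have far larger tables.

The algorithm grounds the formula on a random subdomain, calls a propositional counter once, and rescales. Its analysis rests on a sampling theorem (Theorem 4.4): the free energy of a dense system whose spins sit on $r$-tuples is determined by a sample of polynomial size, for every fixed $r$. The bound is polynomial in the number of bits per spin and in the order of the interaction.

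Two shorter results complete the picture.

- For existential formulas, with arbitrary arities and nested terms, counting interpretations reduces to propositional counting with arbitrarily small relative error (Theorem 5.1). This is an application of Bazzi's theorem.
- For universal formulas, removing the tolerance makes the problem hard for exponential-time Arthur–Merlin games. Allowing arbitrary arguments makes it NEXP-hard, and allowing unbounded arity makes it PSPACE-hard (Theorem 6.1).

These are complexity results. The exponent in the running time of UFCount is $2^{O(r)}$ with large constants, and we report no implementation.

### 1.2 Applications

**Relational specifications.** The log-count measures how much freedom a specification leaves. Theorem 4.1 makes this measure available, up to the tolerance, for requirements that compare several executions.

**Henkin functions.** A dependency quantified Boolean formula (DQBF) falls under Theorem 4.1 if its universal variables split into words of equal width and each dependency set is a union of boundedly many words. The dependency sets may overlap in any pattern. Uncounted auxiliary variables may depend on the whole input.

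**Quantifier-free SMT.** Theorem 5.1 gives projected approximate counting for bit-vectors with uninterpreted functions. For example, it estimates the fraction of implementations of an unknown component for which some input triggers a fault, however small that fraction is.

### 1.3 Organization

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents and analyzes UFCount. Section 5 treats existential formulas, Section 6 proves the hardness results, and Section 7 concludes.

## 2 Related Work

Exact counters exist for the Skolem functions of general QBFs [CLPS24] and for DQBFs with two existential variables [FCJ+26]. Counters for SMT such as [CMMV16, SM26] count assignments to bit-vector variables. Durand et al. [DHKV21] give an FPRAS for counting the functions that satisfy a fixed existential formula. Its running time is polynomial in the size of the domain, which is exponential in our setting.

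Random subdomains are well understood for unary functions. They preserve the optimum of a dense constraint satisfaction problem [AVKK03] and the value of a free game [AIM14, BCC+26]. The closest predecessor of our sampling theorem is due to Jain, Koehler and Mossel [JKM18]. They prove that a polynomial sample determines the free energy of a dense Markov random field, which corresponds to one unary Boolean function.

For higher arities, Lovász and Vesztergombi [LV13] showed that optima over edge colourings of graphs can be estimated from a sample. Karpinski and Markó [KM15] treated $r$-uniform hypergraphs by induction on $r$, with a tower of height $O(r)$ as the sample bound. Carenini and Seth [CS26] recently obtained polynomial bounds for estimating the distance to a testable graph property. These results concern optima rather than counts.

Our proof borrows three ideas. Extending a solution from a few sampled points comes from approximation schemes for dense problems [AKK99, GGR98]. Describing a point by its relations to a reserved set of points comes from the theory of exchangeable arrays [Ald81]. Deriving a mean-field approximation from a short description of the local fields is the principle of Chatterjee and Dembo [CD16].

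In Section 5 we replace a random oracle by a pseudorandom one, as Nisan and Wigderson did to prove that almost-NP equals AM [NW94].

## 3 Notation and Preliminaries

Entropies $H$ and divergences $\mathrm{KL}$ use natural logarithms, and $\ln0=-\infty$. We write $[k]=\{1,\dots,k\}$.

**Propositional Model Counting.** Let $\mathsf{Sol}(G)_{\downarrow Y}$ be the set of models of $G$ projected onto the variables $Y$. With probability at least $1-\delta$, the call $\mathsf{ApproxCount}(G,Y,\varepsilon,\delta)$ returns $|\mathsf{Sol}(G)_{\downarrow Y}|$ within a factor $1+\varepsilon$. With a SAT oracle, it runs in time polynomial in $|G|$, $1/\varepsilon$ and $\ln(1/\delta)$ [Sto83, CMV16].

**Universal Specifications.** Let $V=\{0,1\}^n$ and $N=2^n$. A symbol of arity $j$ is interpreted as a map from $V^j$ to bit strings of a given positive width. Each symbol is either *counted* or *hidden*. A *universal specification* has the form
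$$\forall x_1,\dots,x_k\in V\ \ \exists W\ \ F.$$
Here $W$ is a list of auxiliary bits, and $F$ is a Boolean circuit. Its inputs are the $x_i$, the bits $W$, and applications of symbols to tuples of the variables $x_i$.

Let $r$ be the largest arity of a symbol, $p$ the largest arity of a counted symbol, and $m$ the sum of the output widths. We assume $p\ge1$. By adding unused variables, we also assume $k\ge\max(r,2)$. The size $|F|$ is at least $n$, $k$ and $m$.

Write $f$ and $g$ for interpretations of the counted and the hidden symbols. Let $\mathrm{err}(f,g)$ be the fraction of tuples in $V^k$ for which no $W$ satisfies $F$. Put
$$\mathrm{err}(f)=\min_g\mathrm{err}(f,g),\qquad \ell(\eta)=\ln\big|\{f:\mathrm{err}(f)\le\eta\}\big|.$$

**Problem Statement.** Given $F$, $\eta\in[0,1]$ and $\varepsilon,\delta\in(0,1)$, compute $\mathsf{Est}$ such that
$$\Pr\big[\ell(\eta)\le\mathsf{Est}\le(1+\varepsilon)\,\ell(\eta+\varepsilon)\big]\ge1-\delta.\tag{1}$$

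**Labelled Domains.** A *labelled domain* is a finite set $U$ with a map $v:U\to V$. The set $V$ is labelled by the identity, and subsets inherit labels. A *sample of size $s$* is the set $[s]$ with independent uniform labels.

An interpretation over $U$ gives each symbol of arity $j$ a table indexed by $U^j$. For $u\in U^k$, the *instance* $F[u]$ sets $x_i=v(u_i)$ and reads each application from these tables at the corresponding entries of $u$. Averaging over $u\in U^k$ defines $\mathrm{err}_U(f,g)$ and $\mathrm{err}_U(f)$.

**Structures.** A *type of arity $r$* is a list of finite nonempty alphabets $\Sigma_0,\dots,\Sigma_r$. A *structure* $g$ on $U$ assigns an element of $\Sigma_j$ to every $j$-tuple of distinct elements of $U$, for $0\le j\le r$. For a set $D\subseteq U$ with $|D|\le r$, the *cell* $g_D$ consists of the values on all orderings of $D$. The type has *width at most $b$*, where $b\ge1$, if each cell has at most $e^b$ possible values.

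Any tuple is determined by its equality pattern together with its distinct entries in order of first occurrence. Hence interpretations of symbols with arities at most $r$ and total output width at most $m$ are exactly the structures of a type of arity $r$ and width at most $mr^{2r}$. This correspondence respects restriction and renaming of the domain.

**Free Energy.** In this paragraph $V$ may be any finite set. Fix a type of arity $r$. A *payoff of order* $k\ge\max(r,1)$ is a function $\varphi(x,y)\in[0,\lambda]$, where $x\in V^k$ and $y$ is a structure on $[k]$. For a structure $g$ on a labelled domain $U$ with $|U|\ge k$, define
$$\mathrm{val}_U(g)=\mathbb E_\iota\,\varphi(v\circ\iota,\ g\circ\iota),$$
where $\iota:[k]\to U$ is a uniform injection and $g\circ\iota$ is the induced structure on $[k]$. With $T_U=\binom{|U|}r$, put
$$\mathrm{OPT}_U(\varphi)=\max_g\mathrm{val}_U(g),\qquad \Phi_U(\varphi)=\frac1{T_U}\ln\sum_g e^{T_U\mathrm{val}_U(g)}.$$

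The Gibbs variational principle says that every random structure $g$ satisfies
$$\mathbb E\,\mathrm{val}_U(g)+H(g)/T_U\le\Phi_U(\varphi).\tag{2}$$
Equality holds for the *Gibbs distribution*, whose weights are proportional to $e^{T_U\mathrm{val}_U(g)}$.

Suppose $|U|\ge3r$. A geometric series shows that $U$ has at most $(3r/|U|)T_U$ subsets of size less than $r$. There are therefore at most $e^{2bT_U}$ structures, and
$$\mathrm{OPT}_U(\varphi)\le\Phi_U(\varphi)\le\mathrm{OPT}_U(\varphi)+2b.\tag{3}$$

**Standard Inequalities.** We use the following three facts.

- *Pinsker.* The total variation distance between two distributions is at most $\sqrt{\mathrm{KL}/2}$.
- *Shearer.* If a random set $Q$ contains each coordinate of a random vector $Y$ with probability at least $\rho$, then $\mathbb E_QH(Y_Q)\ge\rho H(Y)$.
- *Bounded differences.* Let $Y$ be a function of $s$ independent variables, each of which can change it by at most $c$. Then $\Pr[|Y-\mathbb EY|\ge x]\le2e^{-2x^2/(sc^2)}$. For at most $e^b$ such functions, with $b\ge1$, we have $\mathbb E\max_i|Y_i-\mathbb EY_i|\le c\sqrt{sb}$.

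Throughout, $d_r=26^{r+1}$.

## 4 Algorithm

### 4.1 Core Ideas

We want the log-count per table entry to be nearly the same on a sample as on $V$. Shearer's inequality shows that the sample does not lose solutions. The difficulty is to show that it does not gain any. A sample has only $s$ independent labels but can have $2^{s^r}$ or more interpretations, so a union bound cannot exclude solutions tailored to it.

We work with the free energy and lower the arity one step at a time. Under the Gibbs distribution, an $r$-element cell depends on the rest of the structure only through an average. This average can be estimated from a few reserved points, which we call *anchors*. The values that involve anchors form a structure of arity $r-1$ on the remaining points.

Given that structure, the $r$-element cells can be regenerated independently, at almost no loss of payoff or entropy. The rule for regenerating them makes sense on any domain, so it carries over from the sample to $V$. After $r$ steps only polynomially many bits remain to be chosen, and a union bound applies.

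We then use the resulting theorem twice. The first use eliminates the hidden symbols, and the second counts the remaining ones.

### 4.2 Algorithm Description

**Algorithm 1:** $\mathsf{UFCount}(F,\eta,\varepsilon,\delta)$

1. Set $\alpha=\varepsilon/5$, $\ P=\lceil1000\,mk^{2r}\ln(3/\delta)/\varepsilon^2\rceil$, $\ K=P^{d_r}$ and $s=K^{rd_r}$.
2. If $N<s^3$, let $U=V$. Otherwise let $U$ be a sample of size $s$.
3. Create a propositional variable for each of the $J$ bits in the tables of all symbols over $U$. Let $Y$ be the variables of the counted symbols.
4. Draw $R=\lceil(J+\ln(8/\delta))/\alpha^2\rceil$ independent uniform tuples $u^1,\dots,u^R\in U^k$.
5. Let $G$ state that at most $(\eta+2\alpha)R$ of the instances $F[u^i]$ are false. Each instance has its own copy of $W$.
6. Set $c=\mathsf{ApproxCount}(G,Y,\varepsilon/4,\delta/4)$. If $c=0$, return $-\infty$.
7. If $N<s^3$, return $0$ when $c<3/2$, and return $\ln c+\varepsilon/4$ otherwise.
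8. Return $\binom Np\Big(\ln c\big/\binom sp+4/P\Big)$.

Logarithms are rounded up to polynomially many bits. The estimates below leave room for this rounding.

### 4.3 Illustrative Example

Let a circuit describe a graph on $V$, and let $F$ say that a binary predicate $f$ is a triangle-free subgraph of it. Here $k=3$ and $r=p=2$. UFCount samples $s$ vertices, counts the nearly triangle-free subgraphs on them, and scales the logarithm by $\binom N2/\binom s2$.

For a payoff that penalizes triangles, the arity reduction works as follows. Each vertex records its adjacencies to the anchors. Each available edge is then drawn independently, with odds that decrease with the number of anchors adjacent to both ends. Choosing the records is a problem about one unary function with a long output. This is why the analysis must handle long outputs even when the original symbols are Boolean.

### 4.4 Analysis of UFCount

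**Theorem 4.1.** *For every universal specification as defined in Section 3, UFCount satisfies (1). It makes one call to $\mathsf{ApproxCount}$ and otherwise runs in time*
$$\big(|F|\ln(3/\delta)/\varepsilon\big)^{2^{O(r)}}.$$
*For fixed $r$, it is therefore a randomized polynomial-time algorithm with a SAT oracle.*

#### Proof for Correctness

In parts (1) and (2), $V$ is an arbitrary finite set and $P\ge32$ is an arbitrary integer. Call a payoff *$P$-bounded* if its parameters satisfy $k,\,k^r,\,b,\,\lambda\le P$.

#### (1) Lowering the arity

**Lemma 4.2.** *Let $\varphi$ be a $P$-bounded payoff of arity $r\ge1$ and order $k$, and let $t=P^{19}$. There is a type of arity $r-1$ and width at most $P^{21}$, and for every $w\in V^{t(k-r)}$ a payoff $\varphi_w$ on this type, of order $k$ and with values in $[0,2P]$, such that:*

*(a) $\mathrm{OPT}_U(\varphi_w)\le\Phi_U(\varphi)$ for every $w$ and every labelled domain $U$ with $|U|\ge k$.*

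*(b) Let $S$ be a sample of size $s\ge P^{49}$, let $S'$ be a sample of size $s-t(k-r)$, and let $w$ be uniform and independent of $S'$. Then*
$$\mathbb E\,\Phi_S(\varphi)\le\mathbb E\,\mathrm{OPT}_{S'}(\varphi_w)+1/P.$$

*Proof.* Averaging $\varphi$ over the permutations of $[k]$ does not change any $\mathrm{val}_U$, so assume that $\varphi$ is symmetric. Write $\varphi[B]$ for its value on a labelled $k$-set $B$ that carries a structure. Put $\kappa=\binom kr\le P$.

*Construction.* Let $A$ be a set of anchors, disjoint from $U$, labelled by $w$, and split into blocks $C_1,\dots,C_t$ of size $k-r$. Call a set $D\subseteq U\cup A$ *recorded* if $|D|\le r$, $|D\cap U|\le r-1$, and $D\cap A$ lies within one block. A *record* $\xi$ assigns values to the cells of all recorded sets.

Records are the structures on $U$ of a type of arity $r-1$. Indeed, attach to a tuple $u$ over $U$ the values of all recorded tuples that become $u$ when their anchors are deleted. At most $t(k-r+1)^r\le tk^r$ recorded sets have any given intersection with $U$. The width is therefore at most $btk^r\le P^{21}$.

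Let $D\subseteq U$ be an $r$-set and let $y$ be a candidate value for its cell. Every other cell inside $D\cup C_i$ is recorded. So $\xi$ and $y$ determine a payoff $\varphi[D\cup C_i;y]$. Define
$$\hat h_D(y)=\frac1t\sum_{i=1}^t\varphi[D\cup C_i;y],\qquad \hat\pi_D(y)\propto e^{\kappa\hat h_D(y)}.$$
The distribution $\hat\pi_D$ depends only on $w$, the labels of $D$, and the restriction of $\xi$ to $D$. Its definition commutes with renaming the points of $U$.

The *completion* of $\xi$ is the random structure $\tilde g$ on $U$ that copies the cells of size less than $r$ from $\xi$ and draws each $r$-element cell independently from $\hat\pi_D$. Applying this to the domain $[k]$ with labels $x$, set
$$\varphi_w(x,\xi)=\mathbb E\,\varphi(x,\tilde g)+\frac1\kappa\sum_{D\subseteq[k],\ |D|=r}H(\hat\pi_D).$$
This lies in $[0,\lambda+b]\subseteq[0,2P]$.

*Part (a).* On any labelled domain $U$, the value of a record $\xi$ under $\varphi_w$ is
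$$\mathbb E\,\mathrm{val}_U(\tilde g)+\frac1{T_U}\sum_{D\subseteq U,\ |D|=r}H(\hat\pi_D),\tag{4}$$
where $T_U=\binom{|U|}r$. The sum equals $H(\tilde g)$, so (2) gives (a).

*Part (b).* Draw the labels $v$ of $S=[s]$, and then draw $g$ from the Gibbs distribution on $S$. The law of $(v,g)$ is invariant under permutations of $[s]$, and
$$\mathbb E\,\Phi_S(\varphi)=\mathbb E\,\mathrm{val}_S(g)+H(g\mid v)/T_S.\tag{5}$$
Fix disjoint blocks $C_1,\dots,C_t\subseteq[s]$ with union $A$. Let $U=[s]\setminus A$, let $w=v|_A$, and let $\xi$ be the record read from $g$. Then $U$ is a sample independent of $w$. It suffices to show that (5) exceeds the expectation of (4) by at most $1/P$.

For an $r$-set $D\subseteq U$, let $\mathcal R_D$ consist of $v$ and all cells of $g$ except $g_D$. Note that $\mathcal R_D$ determines $(v,\xi)$, and hence $\hat\pi_D$. Since $T_S\binom{s-r}{k-r}/\binom sk=\kappa$, the law of $g_D$ given $\mathcal R_D$ is
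$$\pi_D(y)\propto e^{\kappa h_D(y)},\qquad h_D(y)=\mathbb E_C\,\varphi[D\cup C;y],$$
where $C$ is a uniform $(k-r)$-subset of $[s]\setminus D$.

Let $\Delta=\mathbb E\max_y|h_D(y)-\hat h_D(y)|$. By permutation invariance, $\Delta$ is unchanged if the blocks are replaced by uniformly random disjoint blocks in $[s]\setminus D$, independent of $(v,g)$. Independent uniform blocks are disjoint except with probability at most $t^2k^2/s$. The bounded differences inequality, applied to independent blocks, therefore gives
$$\Delta\le\lambda\sqrt{b/t}+\lambda t^2k^2/s\le2P^{-8}.$$
Moreover, $\ln(\pi_D/\hat\pi_D)\le2\kappa\max_y|h_D(y)-\hat h_D(y)|$ pointwise. Thus
$$\gamma:=\mathbb E\,\mathrm{KL}(\pi_D\,\|\,\hat\pi_D)\le4P^{-7},\qquad \mathbb E[-\ln\hat\pi_D(g_D)]=H(g_D\mid\mathcal R_D)+\gamma.\tag{6}$$

We first compare payoffs. Fix a $k$-set $B\subseteq U$, and let $D$ range over its $r$-subsets. By the chain rule,
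$$H\big((g_D)_D\mid v,\xi\big)\ge\sum_DH(g_D\mid\mathcal R_D).$$
So the expected divergence of the law of $(g_D)_D$ given $(v,\xi)$ from the product $\bigotimes_D\hat\pi_D$ is
$$\sum_D\mathbb E[-\ln\hat\pi_D(g_D)]-H\big((g_D)_D\mid v,\xi\big)\le\kappa\gamma.$$
By the inequalities of Pinsker and Jensen, replacing $g$ by $\tilde g$ changes $\mathbb E\varphi[B]$ by at most $\lambda\sqrt{\kappa\gamma/2}\le\sqrt2P^{-2}$. Under $g$, every $k$-set has the same expected payoff. Averaging over $B\subseteq U$ gives
$$\mathbb E\,\mathrm{val}_S(g)\le\mathbb E\,\mathrm{val}_U(\tilde g)+\frac1{4P}.\tag{7}$$

We next compare entropies. The values of $-\ln\hat\pi_D$ lie in an interval of length $\kappa\lambda$. By Pinsker's inequality and (6),
$$H(g_D\mid v,\xi)\le\mathbb E[-\ln\hat\pi_D(g_D)]\le\mathbb EH(\hat\pi_D)+\kappa\lambda\sqrt{\gamma/2}\le\mathbb EH(\hat\pi_D)+\frac1{4P}.$$
The last step uses $\sqrt2P^{-3/2}\le1/(4P)$, which holds for $P\ge32$.

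The cells of $g$ other than those of the $r$-subsets of $U$ number at most $(r|A|/s+3r/s)T_S\le(4tk^2/s)T_S$. Their joint entropy is at most $b$ times this, which is less than $T_S/(4P)$. They also determine $\xi$. Since $T_U\le T_S$, we obtain
$$\frac{H(g\mid v)}{T_S}\le\frac1{T_U}\sum_{D\subseteq U,\ |D|=r}\mathbb EH(\hat\pi_D)+\frac1{2P}.\tag{8}$$
Adding (7) and (8) proves (b). ∎

#### (2) Sampling the free energy

**Lemma 4.3.** *Let $\varphi$ be a $P$-bounded payoff of arity $r\ge0$. If $S$ is a sample of size $s\ge P^{d_r}$ and $|V|\ge s$, then $\mathbb E\,\Phi_S(\varphi)\le\Phi_V(\varphi)+2/P$.*

*Proof.* We use induction on $r$, for all $P$ simultaneously.

For $r=0$, a structure is an element of $\Sigma_0$, and $\Phi_S-\Phi_V\le\max_g|\mathrm{val}_S(g)-\mathrm{val}_V(g)|$. The mean of $\mathrm{val}_S(g)$ averages over all of $V^k$, while $\mathrm{val}_V(g)$ averages over the tuples with distinct entries. They differ by at most $\lambda k^2/|V|$. One label changes $\mathrm{val}_S(g)$ by at most $\lambda k/s$. The expected maximum is therefore at most
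$$\lambda k\sqrt{b/s}+\lambda k^2/|V|\le2/P.$$

For $r\ge1$, take $\varphi_w$ and $S'$ from Lemma 4.2, and put $\beta=P^{23}$. The payoff $\beta\varphi_w$ is $P^{25}$-bounded, and
$$|S'|\ge P^{26d_{r-1}}-P^{20}\ge(P^{25})^{d_{r-1}}.$$
For each $w$, the induction hypothesis and (3) give
$$\mathbb E\,\mathrm{OPT}_{S'}(\varphi_w)\le\frac{\mathbb E\,\Phi_{S'}(\beta\varphi_w)}\beta\le\frac{\Phi_V(\beta\varphi_w)+1}\beta\le\mathrm{OPT}_V(\varphi_w)+\frac{2P^{21}+1}{P^{23}}.$$
By Lemma 4.2(a), the right side is at most $\Phi_V(\varphi)+3/P^2$. Lemma 4.2(b) completes the step. ∎

**Theorem 4.4.** *Let $\varphi$ be a $P$-bounded payoff of arity $r$. If $S$ is a sample of size $s\ge P^{d_r}$ and $|V|\ge s^3$, then*
$$\Pr\big[|\Phi_S(\varphi)-\Phi_V(\varphi)|>3/P\big]\le e^{-P}.$$

*Proof.* Let $g$ have the Gibbs distribution on $V$, and let $Q$ be a uniform $s$-subset of $V$. Every set of size at most $r$ lies in $Q$ with probability at least $T_Q/T_V$. Shearer's inequality gives $\mathbb E_QH(g|_Q)/T_Q\ge H(g)/T_V$. Also $\mathbb E_Q\mathrm{val}_Q(g|_Q)=\mathrm{val}_V(g)$. By (2), $\mathbb E_Q\Phi_Q\ge\Phi_V$.

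The labels of $S$ are distinct with probability at least $1-1/s$. Conditioned on this, $S$ is a copy of $Q$. Since $\Phi_S\ge0$ and $\Phi_V\le3P$, we get $\mathbb E\Phi_S\ge\Phi_V-3P/s$. Together with Lemma 4.3, this shows $|\mathbb E\Phi_S-\Phi_V|\le2/P$.

One label changes every $\mathrm{val}_S(g)$, and hence $\Phi_S$, by at most $\lambda k/s$. So $\Phi_S$ deviates from its mean by more than $1/P$ with probability at most $2e^{-2s/P^6}\le e^{-P}$. ∎

#### (3) Eliminating the hidden symbols

From now on $V=\{0,1\}^n$, and $\alpha,P,K,s$ have the values set in Algorithm 1. Put $b=mr^{2r}$, so that $b\le\varepsilon^2P/1000$.

**Lemma 4.5.** *Let $U$ be a labelled domain with $|U|\ge K^3$, and let $f$ interpret the counted symbols over $U$. For a uniform $K$-subset $Q\subseteq U$,*
$$\Pr\big[|\mathrm{err}_Q(f|_Q)-\mathrm{err}_U(f)|>\alpha/2\big]\le2e^{-P}.$$

*Proof.* We apply Theorem 4.4 with $U$ as the ground set. Regard interpretations of the hidden symbols as structures of arity $r$, using one-letter alphabets where needed.

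For $u\in U^k$ and a hidden interpretation $y$ over $[k]$, evaluate $F$ with $x_i=v(u_i)$. Read the counted applications from $f$ at $u$, and the hidden applications from $y$ at $(1,\dots,k)$. Set $\varphi(u,y)=P$ if some $W$ satisfies $F$, and $\varphi(u,y)=0$ otherwise. This payoff is $P$-bounded.

For $Q\subseteq U$ with $|Q|\ge K$, a uniform tuple in $Q^k$ has a repeated entry with probability at most $k^2/K$. By (3),
$$\big|\Phi_Q(\varphi)/P-(1-\mathrm{err}_Q(f|_Q))\big|\le2b/P+k^2/K.$$

A sample of size $K$ from $U$ has distinct labels with probability at least $1/2$. Hence, by Theorem 4.4, a uniform $K$-subset satisfies $|\Phi_Q-\Phi_U|\le3/P$ except with probability $2e^{-P}$. In that case the two errors differ by at most
$$4b/P+2k^2/K+3/P^2\le5b/P\le\alpha/2.\qquad∎$$

#### (4) From free energy to counts

In the rest of the proof, $T_U=\binom{|U|}p$ and
$$L_U(\theta)=\frac1{T_U}\ln\big|\{f:\mathrm{err}_U(f)\le\theta\}\big|.$$
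This quantity is either $-\infty$ or nonnegative, and $\ell(\theta)=T_VL_V(\theta)$.

**Lemma 4.6.** *Suppose $N\ge s^3$, and fix $\theta$. With probability at least $1-e^{-P}$, a sample $S$ of size $s$ satisfies both*
$$L_V(\theta)\le L_S(\theta+\alpha)+3/P\qquad\text{and}\qquad L_S(\theta)\le L_V(\theta+\alpha)+3/P.$$

*Proof.* Regard interpretations of the counted symbols as structures of arity $p$. Define a payoff $\psi$ of order $K$ as follows. Set $\psi(x,y)=P$ if $\mathrm{err}_{[K]}(y)\le\theta+\alpha/2$ when $[K]$ is labelled by $x$, and set $\psi(x,y)=0$ otherwise.

Let $U$ be any labelled domain with $|U|\ge K^3$. Since $2Pe^{-P}\le1/P$, Lemma 4.5 gives:

- if $\mathrm{err}_U(f)\le\theta$, then $\mathrm{val}_U(f)\ge P-1/P$;
- if $\mathrm{err}_U(f)>\theta+\alpha$, then $\mathrm{val}_U(f)\le1/P$.

Consider the sum $\sum_fe^{T_U(\mathrm{val}_U(f)-P)}$. The interpretations of the second kind contribute at most $e^{T_U(2b+1/P-P)}\le e^{-T_U}$ in total. Every other interpretation contributes at most $1$. Since $\ln2/T_U\le1/P$,
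$$L_U(\theta)-\frac1P\le\Phi_U(\psi)-P\le\max\{L_U(\theta+\alpha),-1\}+\frac1P.\tag{9}$$

The payoff $\psi$ is $K^r$-bounded, and $s\ge(K^r)^{d_p}\ge K^3$. By Theorem 4.4, with probability at least $1-e^{-P}$ we have $|\Phi_S(\psi)-\Phi_V(\psi)|\le1/P$. For either ordering $(U,U')$ of $S$ and $V$, inequality (9) then gives
$$L_U(\theta)\le\max\{L_{U'}(\theta+\alpha),-1\}+3/P.$$
If $L_U(\theta)=-\infty$, there is nothing to prove. Otherwise $L_U(\theta)\ge0>-1+3/P$, so the maximum is attained by its first term. ∎

#### (5) Combining the errors

Let $c^*=|\mathsf{Sol}(G)_{\downarrow Y}|$. Apply the bounded differences inequality to the $R$ instances, and take a union bound over the $2^J$ interpretations over $U$. Except with probability $2^{J+1}e^{-2\alpha^2R}\le\delta/4$, every pair $(f,g)$ violates a fraction of the instances that is within $\alpha$ of $\mathrm{err}_U(f,g)$. Then
$$L_U(\eta+\alpha)\le\frac{\ln c^*}{T_U}\le L_U(\eta+3\alpha).\tag{10}$$

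Assume that (10) holds and that the counter succeeds. When $N\ge s^3$, assume also the conclusion of Lemma 4.6 for $\theta=\eta$ and for $\theta=\eta+3\alpha$. The total failure probability is at most $\delta/2+2e^{-P}\le\delta$.

*Small domains.* If $N<s^3$, then (10) gives $\ell(\eta)\le\ln c^*\le\ell(\eta+\varepsilon)$. When $c^*\le1$, the algorithm returns $\ln c^*$ exactly. When $c^*\ge2$, we have $c>3/2$, and
$$\ln c^*\le\mathsf{Est}\le\ln c^*+\varepsilon/2\le(1+\varepsilon)\ln c^*.$$

*Large domains.* Now let $N\ge s^3$, so that $U$ is a sample $S$. If $c^*=0$, then (10) and Lemma 4.6 give $\ell(\eta)=-\infty$, and the output is correct. Otherwise $|\ln c-\ln c^*|/T_S\le1/P$, and the same two statements give
$$L_V(\eta)\le\frac{\ln c^*}{T_S}+\frac3P\le\frac{\mathsf{Est}}{T_V}\le\frac{\ln c^*}{T_S}+\frac5P\le L_V(\eta+4\alpha)+\frac8P.\tag{11}$$

It remains to turn the additive error into a relative one. By (11), some pair $(f,g)$ has error at most $\eta+4\alpha$. Choose a counted symbol of arity $p$ and $M=\lfloor\alpha T_V/k^p\rfloor\ge1$ argument tuples with distinct entries. Flip the first output bit of this symbol on any subset of these tuples.

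The symbol has at most $k^p$ different applications in $F$. Each of them hits a chosen tuple with probability at most $M/N^p$. So the error grows by at most $\alpha$, and
$$L_V(\eta+\varepsilon)\ge\frac{M\ln2}{T_V}\ge\frac{\alpha}{3k^p}\ge\frac8{\varepsilon P}.$$
With (11), this gives $\ell(\eta)\le\mathsf{Est}\le(1+\varepsilon)\ell(\eta+\varepsilon)$.

#### Proof for Complexity

In both cases $|U|\le s^3$, where $s=P^{rd_r^2}$. Hence $J\le ms^{3r}=P^{2^{O(r)}}$. The formula $G$ consists of $R$ copies of $F$ and one cardinality constraint, so it can be built in time polynomial in $R$ and $|F|$. Finally, $P=(|F|\ln(3/\delta)/\varepsilon)^{O(r)}$. This proves Theorem 4.1. ∎

## 5 Existential Specifications

An *existential specification* is a formula $\exists Z\,F$, where $Z$ is a list of bits and $F$ is a circuit that may contain gates for the function symbols. The arguments of such a gate are arbitrary wires, so terms may be nested. The symbols may have any input and output widths, and these count towards $|F|$.

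Let $\#F$ be the number of interpretations of the counted symbols for which some $Z$ and some hidden interpretation satisfy $F$. Let $J$ be the total number of bits in the counted tables. It is exponential in $|F|$, but it is easy to compute in binary.

The negation of a DQBF matrix, with its universal variables now quantified existentially, is a specification of this kind. So the exact value of $2^J-\#F$ is #EXP-hard to compute [FCJ+26]. Approximating $\#F$ is much easier.

We use Bazzi's theorem [Baz09]: there is an absolute constant $C$ such that, for $q\ge C\log^2(2M/\zeta)$, every $q$-wise independent distribution on uniform bits gives each DNF with at most $M$ terms its uniform acceptance probability, up to an additive error $\zeta$.

**Theorem 5.1.** *Given an existential specification and $\varepsilon\in(0,1)$, one can construct, in deterministic time polynomial in $|F|$ and $\log(1/\varepsilon)$, a propositional formula $G$ and a set $Y$ of its variables such that*
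$$(1-\varepsilon)\,\#F\le2^{J-|Y|}\,|\mathsf{Sol}(G)_{\downarrow Y}|\le(1+\varepsilon)\,\#F.$$
*One call to $\mathsf{ApproxCount}$ therefore gives a relative approximation of $\#F$, in floating-point form.*

*Proof.* Let $w$ be the total output width of the function gates. A *guess* assigns values to $Z$ and to the outputs of these gates, and so determines all wires. Call it *good* if $F$ evaluates to true and any two gates with the same symbol and the same arguments have the same output.

A good guess fixes at most $w$ bits of the counted tables. An interpretation contributes to $\#F$ exactly when it agrees with some good guess. Thus $\mu=\#F/2^J$ is the acceptance probability of a DNF with at most $2^{|Z|+w}$ consistent terms, each of width at most $w$. Either this DNF is empty or $\mu\ge2^{-w}$.

Apply Bazzi's theorem with $\zeta=\varepsilon2^{-w}$. For some $q=O\big((|Z|+w+\log(2/\varepsilon))^2\big)$, every $q$-wise independent distribution on the table bits has acceptance probability between $(1-\varepsilon)\mu$ and $(1+\varepsilon)\mu$.

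Construct a field $\mathbb F_{2^\nu}$, with $\nu=O(|F|)$ at least every input and output width. Interpret each counted symbol as an independent uniform polynomial of degree less than $q$, padding its input and truncating its output. The resulting table bits are $q$-wise independent and uniform.

Let $Y$ be the bits of the coefficients. Let $G$ say that a guess is good and that its counted gates agree with these polynomials. Then $G$ has polynomial size, and $|\mathsf{Sol}(G)_{\downarrow Y}|/2^{|Y|}$ is the acceptance probability under this distribution. ∎

## 6 Limits of Approximation

We return to universal specifications. Let AMEXP be the class of languages with Arthur–Merlin protocols running in time $2^{\mathrm{poly}}$. It contains NEXP and the Merlin–Arthur class MAEXP. Parts (b) and (c) below restate classical theorems in our terms.

**Theorem 6.1.**

*(a) Approximating $\ell(0)$ within a factor $2$ is AMEXP-hard, even with three variables and two unary Boolean symbols, one of them hidden. If this can be done in randomized polynomial time with a NEXP oracle, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

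*(b) If arguments may be arbitrary terms, then distinguishing $\ell(0)\ge0$ from $\ell(1/3)=-\infty$ is NEXP-hard, even with one unary symbol.*

*(c) If arguments are variables but the arity is unbounded, then the same distinction is PSPACE-hard.*

*Proof.* (a) Take an AMEXP protocol with error $1/3$ and $\rho$ coins, where we may assume that $\rho$ is large. Zuckerman's sampler [Zuc97] maps seeds of $R=12\rho$ bits, in time polynomial in $\rho$, to lists of $\rho$-bit strings. For every set of strings, all but $2^{2\rho}$ seeds give a list that estimates the density of the set within $1/10$.

Let Arthur send a seed, and require Merlin to answer a majority of the listed challenges. On a yes-instance, at least $2^{R-1}$ seeds have an accepted reply. On a no-instance, at most $2^{R/6}$ do.

The Cook–Levin construction turns the verifier into a 3-CNF whose variables are indexed by $V=\{0,1\}^n$, with $n$ polynomial, and whose first $R$ variables hold the seed. A circuit constructible in polynomial time lists the clauses on any three given variables.

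Let the specification say that the hidden symbol $g$ satisfies all clauses on $x_1,x_2,x_3$. Let it also say that $f(x_1)=g(x_1)$ on the first $R$ indices and that $f(x_1)=0$ elsewhere. The counted interpretations with error $0$ then correspond exactly to the seeds with an accepted reply. So $\ell(0)$ is at least $(R-1)\ln2$ or at most $(R/6)\ln2$, and a factor-$2$ approximation separates the two cases.

Suppose that such an approximation is computable in randomized polynomial time with a NEXP oracle, and that $\mathsf{NEXP}\subseteq\mathsf{P/poly}$. Then $\mathsf{MAEXP}\subseteq\mathsf{BPP}^{\mathsf{NEXP}}\subseteq\mathsf{P/poly}$. This contradicts the theorem $\mathsf{MAEXP}\not\subseteq\mathsf{P/poly}$ of Buhrman, Fortnow and Thierauf [BFT98].

(b) Every language in NEXP has a probabilistic polynomial-time verifier with oracle access to a proof, with perfect completeness and soundness $1/2$ [BFL91]. Let $x_1$ be the coins and $f$ the proof, padding coins and queries to a common width. Then $\mathrm{err}(f)$ is the rejection probability.

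(c) Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness $1/2$ [Sha92]. Let $x_i$ be the coins of round $i$, and let $f_i(x_1,\dots,x_i)$ be the prover's reply. Again the error is the rejection probability. ∎

Guarantee (1) with $\eta=0$ and $\varepsilon=1/3$ makes the distinction in (b) and (c). So extending Theorem 4.1 to arbitrary arguments would put NEXP in $\mathsf{BPP}^{\mathsf{NP}}$. A polynomial running time for unbounded arity would put PSPACE there.

## 7 Conclusion

One propositional count approximates the log-count of the near-models of a universal specification, provided that its functions have fixed arity and are applied to variables of a common width. One count also approximates the number of models of any existential specification. For exact models of universal specifications, even a reduction from approximate projected counting to DQBF solving would prove a circuit lower bound for NEXP.

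Two questions remain. The first is whether smaller samples suffice for the formulas met in practice, since the algorithm itself is simple to run. The second concerns the gap between variables and arbitrary terms: we do not know whether Theorem 4.1 extends to arguments such as $x_1\oplus x_2$ or $x_1+x_2$.
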